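\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\title{Instance-Optimal Distributed Covariance Estimation\\ via Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher information gives tight lower bounds for distributed estimation of means and discrete distributions. For Gaussian covariance, where the score is sub-exponential, it says that $b$ bits carry at most order $b^2$ units of information. The tail of the score does not tell us when this bound is attained, or how the error depends on the spectrum.

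We determine the minimax risk of estimating the covariance of a centered Gaussian vector when each of $n$ clients holds one sample and is subject to a $b$-bit or an $\varepsilon$-local privacy constraint. The covariance ranges over a constant-factor neighborhood of an arbitrary positive definite matrix. Our formula is sharp up to universal constants for every sample size, dimension, spectrum, budget and unitarily invariant norm. The lower bound holds for blackboard protocols, and a non-interactive scheme that knows the neighborhood attains it. For large enough $n$, the squared $b$-bit risk in operator norm around $\Sigma$ has order
\[
\frac1n\Big(\|\Sigma\|_\op+\frac{\Tr\,\Sigma}{b}\Big)\Big(\Tr\,\Sigma+\frac{(\Tr\,\Sigma^{1/2})^2}{b}\Big).
\]
We also characterize, up to universal constants, the largest Fisher information that $b$ bits can carry in any smooth Gaussian covariance model.
\end{abstract}

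\tableofcontents

\section{Introduction}
Given samples from $\mathcal N(0,\Sigma)$, how well can one estimate $\Sigma$? With direct access to the data, the answer depends on the spectrum of $\Sigma$ rather than on the dimension $d$. The sample covariance has operator norm error of order $\sqrt{\|\Sigma\|_\op\Tr\,\Sigma/n}$ once $n$ exceeds the effective rank $\Tr\,\Sigma/\|\Sigma\|_\op$ \citep{KL}. This paper gives the corresponding answer when every sample must be compressed or privatized before the server sees it.

The Fisher information approach to such problems \citep{BHO,BCO} bounds the trace of the information matrix of a message and then applies the van Trees inequality. A $b$-bit message has trace $O(b)$ when the score is sub-Gaussian, $O(b^2)$ when it is sub-exponential, and $O(2^b)$ when it has bounded variance. The first and last cases give optimal rates for means and discrete distributions; see also \citep{ACST}. For discrete distributions the method also gives local bounds \citep{CKO}. Chen and \"Ozg\"ur \citep{CO} extended it to $L_q$ losses. Among their global bounds, the one whose tightness they left open is the sub-exponential case, stated for diagonal Gaussian covariance.

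Several neighboring problems have been studied. When each sample is seen through $m$ real linear measurements or coordinates, the effective sample size scales as $nm^2/d^2$ \citep{AKS,Lou}. The reason is that $m$ coordinates contain order $m^2$ pairs, and our scheme uses the same idea. Estimators using one or two bits for \emph{every} coordinate are analyzed in \citep{DMR}. The work \citep{RYA} splits features, rather than samples, among the parties, and \citep{WX} studies locally private principal components. To our knowledge, the risk under a general per-sample budget was not known for a general spectrum, even in Frobenius norm.

Our contributions, all for centered Gaussian data, are as follows.
\begin{itemize}
\item We find the minimax risk over $\{\frac12\Sigma_0\preceq\Sigma\preceq\frac32\Sigma_0\}$, with one sample per client, for every $\Sigma_0\succ0$ and every unitarily invariant norm (Theorems~\ref{thm:lower} and~\ref{thm:upper}). There are no logarithmic gaps and no conditions on $n,d,b$ or $\varepsilon$. The trace bound alone does not give the answer. Three constraints do: a message carries information $O(1)$ about one entry, $O(b)$ about one row, and $O(b^2)$ about the whole matrix.

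\item We evaluate the formula (Corollary~\ref{cor:rates}). For large $n$ and every Schatten norm with $q\ge2$, order $(\Tr\,\Sigma^{1/2})^2/\Tr\,\Sigma$ bits are necessary and sufficient for the centralized rate. This can be far larger than the effective rank. For $0\prec\Sigma\preceq I$ and $n$ above an explicit threshold, two rounds attain the local risk without knowledge of the eigenvalues or eigenvectors (Corollary~\ref{cor:adaptive}).

\item For an arbitrary smooth covariance model, we characterize the largest weighted trace of the Fisher information of a $b$-bit message (Theorem~\ref{thm:structure}). Growth faster than linear in $b$ is governed by the correlation of the model's tangent space with rank-one matrices $VV^\top$, where $V$ is sub-Gaussian and $|V|^2\le b$. This decides when the $b^2$ bound is attained.
\end{itemize}

\paragraph*{Organization.} Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} gives the minimax risk, and Section~\ref{sec:structure} treats structured models. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

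\section{Preliminaries}\label{sec:prelim}
The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, $E_{ij}$ for the matrix units, and $\gamma$ for the standard Gaussian measure.

Throughout, $\|\cdot\|$ is a unitarily invariant norm on $\R^{d\times d}$, with dual norm $\|\cdot\|_*$. For a vector $r$, we put $\|r\|=\|\diag(r)\|$. Such a norm is monotone in the singular values and satisfies $\|AMB\|\le\|A\|_\op\|M\|\|B\|_\op$, and its dual is unitarily invariant \citep{Bha}. The Schatten $q$-norm is the $\ell_q$ norm of the singular values. We use standard facts on nets and on sub-Gaussian and sub-exponential variables from \citep{Ver}.

Let $\theta$ have a compactly supported prior density $\pi$ with Lipschitz square root, and let $Y$ be the output of a channel applied to a smooth nondegenerate Gaussian model. Write $J_a(\pi)=\int(\partial_a\pi)^2/\pi$, and let $I_a$ be the prior mean of the Fisher information of $Y$ about $\theta_a$. The van Trees inequality \citep{GL} states that
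\begin{equation}\label{eq:vt}
\E\big(\theta_a-\E[\theta_a|Y]\big)^2\ge\big(J_a(\pi)+I_a\big)^{-1}.
\end{equation}
Chen and \"Ozg\"ur pass to other losses through entropy. We use duality, which lets different coordinates live on different scales.

\begin{lemma}\label{lem:vt}
Let $\Sigma(\theta)=\Sigma_0+\sum_a\theta_aM_a$. Suppose that matrices $T_a$ satisfy $\langle M_a,T_a\rangle\ge0$ and $\langle M_a,T_{a'}\rangle=0$ for $a\ne a'$, and that $\|\sum_a\theta_aT_a\|_*\le L$ on the support of $\pi$. Then every estimator satisfies
\[
\E\|\hat\Sigma(Y)-\Sigma(\theta)\|\ge\frac1{2L}\sum_a\frac{\langle M_a,T_a\rangle}{J_a(\pi)+I_a}.
\]
\end{lemma}

Section~\ref{sec:structure} also uses the following theorem of van Handel, which builds on work of Talagrand and of Liu \citep{Liu}.

\begin{theorem}[{\citep[Theorem 1.1]{vH}}]\label{thm:vh}
Let $V$ be centered, with $\PP(|\langle u,V\rangle|>t)\le2e^{-t^2/2}$ for all unit $u$ and all $t\ge0$. Then $\E f(V)\le\E f(CG)$ for every convex $f:\R^d\to\R$, where $G\sim\gamma$.
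\end{theorem}

\section{Covariance Estimation under Information Constraints}\label{sec:main}
\subsection{Problem Setup}
Each of $n$ clients holds an independent sample $X_t\sim\mathcal N(0,\Sigma)$. In a \emph{blackboard protocol}, the clients write on a public board for finitely many rounds. The board and the public randomness determine who writes next. A message may also depend on the writer's sample and private randomness. The server sees the transcript $Y$, which includes the public randomness.

\paragraph*{$b$-bit communication constraint.} Each client writes at most $b\ge1$ bits in total. We put $\beta=b$ and $\nu=1$.

\paragraph*{$\varepsilon$-local privacy constraint.} Changing one client's sample changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$, where $\varepsilon>0$. We put $\beta=\lceil\varepsilon\rceil$ and $\nu=\min\{1,\varepsilon^2\}$.

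\medskip
In both cases, $N=n\nu$ is the effective sample size. Fix $\Sigma_0\succ0$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, and write $\sigma_{i:K}=(\sigma_i,\dots,\sigma_K)$. The local minimax risk is
\[
\risk(\Sigma_0)=\inf_{\text{protocol},\,\hat\Sigma}\ \sup_{\frac12\Sigma_0\preceq\Sigma\preceq\frac32\Sigma_0}\E\|\hat\Sigma(Y)-\Sigma\|.
\]
For $\rho\in(0,1]$, define
\begin{equation}\label{eq:delta}
\delta_i(\rho)=\max_{i\le K\le d}\min\Big\{\sigma_K,\ \frac{\|\sigma_{i:K}\|_2}{\sqrt N}+\frac{\|\sigma_{i:K}\|_1}{\sqrt{N\beta\rho}}\Big\},
\end{equation}
and extend it continuously by $\delta_i(0)=\sigma_i$. The rate is
\begin{equation}\label{eq:psi}
\Psi(\Sigma_0)=\min\Big\{\big\|\big(\sigma_i\delta_i(\rho_i)\big)_{i\le d}\big\|:\ \rho\in[0,1]^d,\ \sum_i\rho_i\le\beta\Big\}.
\end{equation}
One can think of $\rho_i$ as the fraction of clients who report on row $i$, and of $\sigma_i\delta_i(\rho_i)$ as the resulting error in that row from the diagonal onward. The rate is nondecreasing in each eigenvalue and satisfies $\Psi(t\Sigma_0)=t\Psi(\Sigma_0)$. Dividing $N$ by $C\ge1$ increases it by a factor of at most $\sqrt C$.

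\subsection{Minimax Lower Bounds}
\begin{theorem}\label{thm:lower}
Under either constraint, for all $n,d\ge1$, all $\Sigma_0\succ0$ and every unitarily invariant norm,
\[
\risk(\Sigma_0)\ge c\,\Psi(\Sigma_0).
\]
\end{theorem}

The proof rests on the following bounds. Suppose that the samples have been whitened by $\Sigma_0$, so that their covariance is $I+\Theta$ with $\|\Theta\|_\op\le1/2$. Put $\Omega=(I+\Theta)^{-1}$ and $U_t=\Omega X_t$. The Fisher information of $Y$ in the direction $E_{ij}+E_{ji}$ is
\[
J_{ij}=\E\Big(\E\Big[\sum_{t}(U_tU_t^\top-\Omega)_{ij}\,\Big|\,Y\Big]\Big)^2 .
\]

\begin{lemma}\label{lem:fisher}
For every blackboard protocol obeying the constraint,
\[
\max_{i,j}J_{ij}\le CN,\qquad \max_i\sum_jJ_{ij}\le CN\beta,\qquad\sum_{i,j}J_{ij}\le CN\beta^2 .
\]
\end{lemma}

The last inequality is the sub-exponential trace bound of \citep{BHO,BCO}. The score of a single row is also only sub-exponential. It obeys the stronger middle bound because it becomes Gaussian after conditioning on one coordinate.

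\paragraph*{Sketch of the proof of Theorem~\ref{thm:lower}.}
A fixed point argument produces an allocation $\rho$ in which each row's share of the budget matches its share of the loss. We put a truncated Gaussian prior on $\Theta$, with variances adapted to this allocation. By Lemma~\ref{lem:fisher}, no protocol removes more than a fixed fraction of the weighted prior variance. Lemma~\ref{lem:vt} turns this into a bound in the given norm. See Appendix~\ref{app:lower}. \qedwhite

\subsection{Achievability}
\begin{theorem}\label{thm:upper}
In the setting of Theorem~\ref{thm:lower}, there is a non-interactive scheme without public randomness, depending on $\Sigma_0$ and on the norm, such that for all $0\preceq\Sigma\preceq2\Sigma_0$ and all $p\ge1$,
\[
\big(\E\|\hat\Sigma-\Sigma\|^p\big)^{1/p}\le Cp\,\Psi(\Sigma_0).
\]
In particular, $\risk(\Sigma_0)\asymp\Psi(\Sigma_0)$.
\end{theorem}

The scheme cuts the matrix into square tiles with side of order $\beta$ and assigns each client to one tile. The client sends randomly rounded sines or cosines of the coordinates of that tile. Thus interaction gains at most a constant factor when $\Sigma_0$ is known. When it is unknown, the localization idea of \citep{CKO} applies.

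\begin{corollary}\label{cor:adaptive}
For every unitarily invariant norm there is a single two-round scheme with $\E\|\hat\Sigma-\Sigma\|\le C\Psi(\Sigma)$ at every $\Sigma\preceq I$ such that
\[
\lambda_{\min}(\Sigma)\ge C\log(2+Nd)\sqrt{d/N}\,\max\{1,d/\beta\}.
\]
\end{corollary}

\subsection{Explicit Rates}
\begin{corollary}\label{cor:rates}
The following hold under either constraint.
\begin{enumerate}
\item Isotropic reference: for every $n$ and every unitarily invariant norm,
\[
\risk(I)\asymp\|I\|\min\Big\{1,\sqrt{d/N}\,\max\{1,d/\beta\}\Big\}.
\]
\item Schatten $q$-norm, $1\le q\le\infty$: suppose $N\ge\sigma_d^{-2}\,\Tr\,\Sigma_0\cdot\max\{1,d/\beta\}^2$. Put $x_i=\sigma_i\|\sigma_{i:d}\|_2$, $y_i=\sigma_i\|\sigma_{i:d}\|_1$ and $1/q'=1/q+1/2$. Then
\[
\risk(\Sigma_0)\asymp\frac1{\sqrt N}\Big(\|x\|_q+\frac{\|y\|_q}{\sqrt\beta}+\frac{\|y\|_{q'}}{\beta}\Big).
\]
For $q\ge2$ this factors as
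\[
\risk(\Sigma_0)\asymp\frac1{\sqrt N}\Big(\|\sigma\|_q+\frac{\|\sigma\|_{q'}}{\sqrt\beta}\Big)\Big(\|\sigma\|_2+\frac{\|\sigma\|_1}{\sqrt\beta}\Big).
\]
\item Polynomial decay, operator norm: let $\sigma_j^2=j^{-\alpha}$, $N\ge1$ and $d\ge N\beta$. With constants depending only on $\alpha$,
\[
\risk(\Sigma_0)\asymp\frac1{\sqrt N}+
\begin{cases}(N\beta)^{-\alpha/4},&1<\alpha<2,\\ (N\beta)^{-1/2}\log(2N\beta),&\alpha=2.\end{cases}
\]
\end{enumerate}
\end{corollary}

For a well-conditioned covariance, a small constant error in operator norm therefore takes order $d^3/b^2$ clients when $b\le d$. It takes order $d^3/\varepsilon^2$ clients throughout $0<\varepsilon\le d$, with no change of regime at $\varepsilon=1$. For the decay $\alpha=2$, which is that of Brownian motion, order $\log^2n$ bits are necessary and sufficient for the parametric rate.

\section{Quantized Fisher Information of Structured Models}\label{sec:structure}
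Consider a smooth model $\mathcal N(0,\Sigma(\theta))$ at a point where $\Sigma\succ0$. After whitening, $X\sim\gamma$ and the score is $B(XX^\top-I)$, where $B$ is the linear map on symmetric matrices given by
\[
B(M)_a=\tfrac12\big\langle\Sigma^{-1/2}(\partial_a\Sigma)\Sigma^{-1/2},M\big\rangle .
\]
The largest trace of the Fisher information of a $b$-bit message is thus
\[
\mathsf T_B(b)=\sup\ \E\big|B\big(\E[XX^\top-I\,|\,Y]\big)\big|^2,
\]
where the supremum is over channels $X\to Y$ with at most $2^b$ outputs. Weighted traces have the same form with a different $B$. Let $\mathcal V_b$ be the set of random vectors $V$ with $|V|^2\le b$ almost surely and $\E e^{\langle u,V\rangle}\le e^{|u|^2/2}$ for all $u$. Put
\[
\mathsf Q_B(b)=\sup_{V\in\mathcal V_b}\E|B(VV^\top)|^2 .
\]

\begin{theorem}\label{thm:structure}
Let $B$ be any linear map from the symmetric matrices, with the Frobenius norm, to a Euclidean space. Let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros, and let $B_{>b}$ be $B$ with the first $b$ of them set to zero. For every integer $b\ge1$,
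\[
\mathsf T_B(b)\asymp\sum_{k\le b}s_k^2+\mathsf Q_{B_{>b}}(b).
\]
If $B$ is the orthogonal projection onto a subspace $\mathcal S$, then
\[
\mathsf T_B(b)\asymp\min\{\dim\mathcal S,\ b+\mathsf Q_B(b)\}.
\]
\end{theorem}

\paragraph*{Sketch of the proof.}
For any message, we reveal a noisy copy of $X$ in the few directions where its conditional second moment is large. This splits $\E[XX^\top-I|Y]$ into an average of sub-Gaussian rank-one matrices and a remainder of expected squared Frobenius norm $O(b)$. Gaussian side information is used in a similar way in \citep{Eld,EM}. Conversely, we sample $2^b$ points from the law of $V$ and realize a fixed multiple of them as the conditional means of a softmax channel. The use of such a coupling, whose conditional laws are strongly log-concave, follows an idea of Hua, Song and Tudose \citep{HST}. See Appendix~\ref{app:structure}. \qedwhite

\begin{corollary}\label{cor:examples}
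At $\Sigma=I$, in coordinates orthonormal for the Frobenius norm, the largest trace of the Fisher information of a $b$-bit message has the following order.
\begin{itemize}
\item Block-diagonal covariance with $d/r$ blocks of size $r$, for $b\le d$:
\[
b\min\{b,\ r+\log(ed/b)\}.
\]
\item Unrestricted covariance, when the client holds $m$ samples:
\[
\min\big\{md^2,\ b(m+\min\{b,d\})\big\}.
\]
\end{itemize}
\end{corollary}

All the block-diagonal models have scores with the same sub-exponential norm, up to constants. Yet the $b^2$ bound is attained only while $b\lesssim r+\log(ed/b)$. For $r=1$, the trace bound $\min\{b^2,d\}$ behind the covariance result of \citep{CO} is not attained when $\log d\ll b\ll d$.

\section{Conclusion and Future Works}\label{sec:conclusion}
Fisher information determines the risk of distributed Gaussian covariance estimation at every sample size, once it is bounded on entries and rows as well as in trace. Our scheme uses the Gaussian characteristic function, and we do not know whether the same rate holds over all sub-Gaussian distributions. For structured models and for several samples per client, we have characterized the information but not the finite-sample risk. The smallest sample size at which adaptation to an unknown $\Sigma_0$ is possible also remains open.

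\appendix
\section{Missing Proofs}
By unitary invariance we take $\Sigma_0=\diag(\sigma_i^2)$. For $0\le l\le\log_2d$, let $I_l=[2^l,2^{l+1})\cap\{1,\dots,d\}$. Both minimax theorems use the following lemma.

\begin{lemma}\label{lem:dyadic}
Suppose that for each $l$, the columns of $M$ indexed by $I_l$ form the matrix $\diag\big((\sqrt{w_{il}})_i\big)G_l$. Put $\zeta=\max_l2^{-l/2}\|G_l\|_\op$.
\begin{enumerate}
\item We have $\|M\|\le\zeta\,\big\|\big((\sum_l2^lw_{il})^{1/2}\big)_i\big\|$.
\item Suppose that each $G_l$ vanishes outside its first $2^{l+2}$ rows, and that for all unit $x,y$ and all $u>0$,
\begin{equation}\label{eq:bern}
\PP\big(|x^\top G_ly|>C(\sqrt u+2^{-l/2}u)\big)\le2e^{-u}.
\end{equation}
Then $(\E\zeta^p)^{1/p}\le C'p$ for all $p\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Choosing the allocation.}
For $\omega$ in the probability simplex, put $\rho_i=\min\{1,\beta\omega_i\}$ and $r_i=\sigma_i\delta_i(\rho_i)>0$. Consider the set
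\[
\big\{(a_ir_i/\|r\|)_i:\ \|a\|_*\le1,\ \langle a,r\rangle=\|r\|\big\}.
\]
Every such $a$ is nonnegative, since changing signs preserves $\|a\|_*$. So this is a nonempty compact convex subset of the simplex. As $r$ is continuous in $\omega$, the correspondence has a closed graph. Kakutani's fixed point theorem gives $\omega$ and $a$ with
\[
a_ir_i=\omega_i\|r\|,\qquad\|a\|_*\le1 .
\]
Since $\sum_i\rho_i\le\beta$, we have $\|r\|\ge\Psi(\Sigma_0)$. Write $\delta_i=\delta_i(\rho_i)$.

\paragraph{Constructing the sub-model.}
For each $i$ with $\omega_i>0$, let $K_i$ attain the maximum in \eqref{eq:delta}. Then $\delta_i\le\sigma_{K_i}$, and at least one of the following holds:
\[
\text{(I)}\quad\delta_i\le\frac{2\|\sigma_{i:K_i}\|_2}{\sqrt N},\qquad\qquad
\text{(II)}\quad\delta_i\le\frac{2\|\sigma_{i:K_i}\|_1}{\sqrt{N\beta\rho_i}} .
\]
Define a probability vector $(p_{ij})_j$ on $i/2<j\le K_i$, proportional to $\sigma_{\max(i,j)}^2$ if (I) holds and to $\sigma_{\max(i,j)}$ otherwise. All other $p_{ij}$ are zero. Put
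\[
\tau_{ij}=\frac{\delta_i\sqrt{p_{ij}}}{\sigma_{\max(i,j)}}\le\sqrt{p_{ij}} .
\]
The normalizing constant is at least $\|\sigma_{i:K_i}\|_2^2$ in the first case and at least $\|\sigma_{i:K_i}\|_1$ in the second. Hence $\tau_{ij}^2\le4/N$ in the first case and $p_{ij}\tau_{ij}^2\le4/(N\beta\rho_i)$ in the second. In both cases,
\begin{equation}\label{eq:ptau}
p_{ij}\tau_{ij}^2\le\frac{4p_{ij}}N+\frac4{N\beta\rho_i}.
\end{equation}
Among the pairs with $p_{ij}>0$, let $\mathcal E$ consist either of those with $j\ge i$ or of those with $j<i$, chosen so that $\sum_{\mathcal E}\omega_ip_{ij}\ge1/2$. For $\theta\in\R^{\mathcal E}$, define
\[
P(\theta)=\sum_{\mathcal E}\sqrt{p_{ij}}\,\theta_{ij}E_{ij},\qquad H(\theta)=\sum_{\mathcal E}\tau_{ij}\theta_{ij}E_{ij},
\]
and let $\Phi(\theta)=\max\{\|P(\theta)\|_\op,\|H(\theta)\|_\op\}$. This is a $1$-Lipschitz norm on $\R^{\mathcal E}$.

We claim that $\int\Phi\,d\gamma\le C$. On its support, $p_{ij}$ is nonincreasing in $j$ and constant for $j\le i$. The interval $(i/2,\max(i,j)]$ contains at least $j/2$ integers, so $p_{ij}\le2/j$. Let $w_{il}=\max_{j\in I_l}p_{ij}$. The first two blocks that meet the support of row $i$ have $2^lw_{il}\le2$. Every later block has $2^lw_{il}\le2\sum_{j\in I_{l-1}}p_{ij}$. Thus $\sum_l2^lw_{il}\le6$, and $w_{il}=0$ unless $i<2^{l+2}$. For both $P$ and $H$, the matrices $G_l$ of Lemma~\ref{lem:dyadic} have independent centered Gaussian entries of variance at most one. That lemma, in operator norm, proves the claim.

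Choose a universal $L\ge1$ with $\gamma(\Phi\le L)\ge1/2$. Put $\chi=\min\{1,(2-\Phi/L)_+\}$, and take the prior $\pi\propto\chi^2\gamma$. It is supported on $\{\Phi\le2L\}$, and
\[
J_{ij}(\pi)=\frac{4\int(\partial_{ij}\chi-\theta_{ij}\chi/2)^2\,d\gamma}{\int\chi^2\,d\gamma}\le20 .
\]
With $\kappa=1/(8L)$, set $\Theta=\kappa(H+H^\top)$ and $\Sigma(\theta)=\Sigma_0^{1/2}(I+\Theta)\Sigma_0^{1/2}$. Then $\|\Theta\|_\op\le1/2$, so $\Sigma(\theta)$ lies in the required neighborhood.

\paragraph{Bounding the Fisher information.}
Let $\bar J_{ij}$ be the prior mean of the quantity in Lemma~\ref{lem:fisher}. The mean information about $\theta_{ij}$ is $\kappa^2\tau_{ij}^2\bar J_{ij}$. By \eqref{eq:ptau} and $\omega_i/\rho_i\le\omega_i+1/\beta$,
\begin{equation}\label{eq:avg}
\sum_{\mathcal E}\omega_ip_{ij}\tau_{ij}^2\bar J_{ij}
\le\frac4N\max_{i,j}\bar J_{ij}+\frac4{N\beta}\max_i\sum_j\bar J_{ij}+\frac4{N\beta^2}\sum_{i,j}\bar J_{ij}\le C .
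\end{equation}

\paragraph{Bounding the error.}
Apply Lemma~\ref{lem:vt} with
\[
M_{ij}=\kappa\tau_{ij}\sigma_i\sigma_j(E_{ij}+E_{ji}),\qquad T_{ij}=a_i\sqrt{p_{ij}}\,E_{ij}.
\]
The orthogonality condition holds because $\mathcal E$ contains no off-diagonal pair together with its reverse. On the support of the prior, $\|\sum\theta_{ij}T_{ij}\|_*=\|\diag(a)P(\theta)\|_*\le2L$. Since $\sigma_j\ge\sigma_{\max(i,j)}$,
\[
\langle M_{ij},T_{ij}\rangle\ge\kappa a_i\sigma_i\delta_ip_{ij}=\kappa\|r\|\,\omega_ip_{ij}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:avg} now give
\[
\E\|\hat\Sigma-\Sigma\|\ge\frac{\kappa\|r\|}{4L}\sum_{\mathcal E}\frac{\omega_ip_{ij}}{20+\tau_{ij}^2\bar J_{ij}}\ge\frac{\kappa\|r\|}{4L}\cdot\frac{1/4}{20+C}\ge c\,\Psi(\Sigma_0).
\]
\qedwhite

\subsection{Proof of Theorem~\ref{thm:upper}}
For any real $N>0$, we construct a scheme with the claimed error that uses at most $C_0N/\nu$ clients. Applying it with $N/C_0$ in place of $N$ proves the theorem. We first round each $\sigma_j$ up to an integer power of two. This enlarges the class $\{\Sigma\preceq2\Sigma_0\}$ and multiplies $\Psi$ by at most $4$. Let $\rho$ attain \eqref{eq:psi}, and put $r_i=\sigma_i\delta_i(\rho_i)$ and $s_l=\sigma_{2^l}$.

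\paragraph{Choosing the accuracies.}
Set $i_0=i_1=1$. For $k\ge2$, Markov's inequality gives $i_k\in I_{k-2}$ such that $r_{i_k}$ and $\rho_{i_k}$ are each at most three times their average over $I_{k-2}$. Then
\begin{equation}\label{eq:rhosum}
\sum_k2^k\rho_{i_k}\le15\beta .
\end{equation}
Let $R_k=\max_{k'\ge k}r_{i_{k'}}$, and let $\tilde r$ be the vector equal to $R_k$ on $I_k$. We claim that
\begin{equation}\label{eq:rtilde}
\|\tilde r\|\le24\|r\|.
\end{equation}
Let $\bar r$ be obtained by averaging $r$ over each block, so that $\|\bar r\|\le\|r\|$. Given $u>0$, let $k$ be the largest index with $r_{i_k}>3u$, if there is one. Then $\tilde r$ exceeds $3u$ at fewer than $2^{k+1}$ coordinates, while $\bar r$ exceeds $u$ at no fewer than $2^{k-2}$. Hence each of the eight subsequences formed by every eighth entry of the nonincreasing vector $\tilde r$ is dominated by the decreasing rearrangement of $3\bar r$. This proves \eqref{eq:rtilde}.

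Put $t_k=R_k/s_k\ge\delta_{i_k}(\rho_{i_k})$ and $\mathcal L_k=\{l\ge k:s_l>t_k\}$. We will estimate exactly the blocks $I_k\times I_l$ with $l\in\mathcal L_k$, and their transposes. Call $k$ \emph{active} if $\mathcal L_k$ is nonempty, that is, if $s_k^2>R_k$.

For active $k$, let $K=2^{\max\mathcal L_k}$. For $l\in\mathcal L_k$ with $l\ge1$, we have $I_{l-1}\subset[i_k,K]$ and $2^ls_l^p\le2\sum_{j\in I_{l-1}}\sigma_j^p$. Allowing for $l=0$, we get $\sum_{\mathcal L_k}2^ls_l^p\le3\|\sigma_{i_k:K}\|_p^p$ for $p=1,2$. Since $\sigma_K>t_k$, the second term in the minimum \eqref{eq:delta} is at most $t_k$. Therefore
\begin{equation}\label{eq:feas}
\sum_{l\in\mathcal L_k}2^ls_l^2\le3Nt_k^2,\qquad\Big(\sum_{l\in\mathcal L_k}2^ls_l\Big)^2\le9N\beta\rho_{i_k}t_k^2 .
\end{equation}
If no index is active, output zero; only the last paragraph of the proof is then needed. Otherwise let $k_*$ be the largest active index. By \eqref{eq:rhosum} and \eqref{eq:feas},
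\begin{equation}\label{eq:kstar}
2^{k_*}\le3N,\qquad8^{k_*}\le135N\beta^2 .
\end{equation}

\paragraph{Allocating the clients.}
Let $h=2^{l_*}$ be the largest power of two not exceeding $\max\{1,\beta/2\}$, so that $h>\beta/4$. Cut the coordinates into the intervals $[1,h),[h,2h),[2h,3h),\dots$. A \emph{tile} is a product of two such intervals. Put $A_k=\sum_{l\in\mathcal L_k,\,l\ge l_*}2^ls_l$. For $l\in\mathcal L_k$, define
\[
m'_{kl}=\begin{cases}\lceil3N\rceil,&l<l_*,\\ \lceil s_lA_k/t_k^2\rceil,&l\ge l_*,\end{cases}
\qquad m_{kl}=\max\{m'_{kl},2^{k_*}\},
\]
and put $m'_{kl}=m_{kl}=0$ otherwise. By \eqref{eq:feas} and $s_l>t_k$, we have $m'_{kl}\ge2^l$ for $l\in\mathcal L_k$, and
\begin{equation}\label{eq:var}
\sum_{l\in\mathcal L_k}\frac{2^ls_l^2}{m_{kl}}\le2t_k^2,\qquad\sum_{l\ge l_*}2^lm'_{kl}\le18N\beta\rho_{i_k}.
\end{equation}

Each tile receives as many \emph{slots} as the largest $m_{kl}$ among the blocks that it meets. We count the slots, first with $m'$ in place of $m$.
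\begin{itemize}
\item The tile $[1,h)^2$ needs at most $6N$ slots, since it is used only if $3N\ge1$.
\item For $k<l_*\le l$, the number $m'_{kl}$ depends on $k$ only through $t_k$, and is nonincreasing in $t_k$. So one value of $k$ attains the maximum for all these $l$. The other tiles with rows $[1,h)$ thus need at most $18N\beta/h\le72N$ slots.
\item The remaining tiles need at most $\sum_k18N\beta\rho_{i_k}2^k/h^2\le CN$ slots, by \eqref{eq:rhosum}.
\end{itemize}
Passing from $m'$ to $m$ affects only the square $[1,2^{k_*})^2$. It adds at most $2^{k_*}\max\{1,4^{k_*}/h^2\}\le CN$ slots, by \eqref{eq:kstar}.

\paragraph{The messages.}
Let $Z=\Sigma_0^{-1/2}X$, whose covariance $S$ satisfies $0\preceq S\preceq2I$. Each slot of a tile $F\times F'$ holds two independent \emph{reports}, one for $f=\sin$ and one for $f=\cos$. To make a report, a client draws conditionally independent signs $(\xi_i)_{i\in F}$ and $(\eta_j)_{j\in F'}$ with means $f(Z_i)$ and $f(Z_j)$. The report is the matrix $\xi\eta^\top$. If $h\ge2$, the client sends these signs, of which there are at most $2h\le\beta$. If $h=1$, it sends their product.

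Under the privacy constraint, each transmitted sign passes through randomized response with parameter $\varepsilon/\beta$, and the server divides it by $\tanh(\varepsilon/(2\beta))$. This is $\varepsilon$-private and preserves conditional means. If $\varepsilon\ge1$, the rescaled signs are bounded by a constant. If $\varepsilon<1$, then $h=1$, and we let a report be the average over $\lceil1/\nu\rceil$ clients. By Hoeffding's inequality it is sub-Gaussian with a universal constant. In all cases at most $C_0N/\nu$ clients are used.

\paragraph{The estimator.}
Let $v_i=e^{S_{ii}/2}\in[1,e]$. The Gaussian characteristic function shows that entry $(i,j)$ of the two reports has means
\[
a_{ij}=\frac{\sinh S_{ij}}{v_iv_j},\qquad c_{ij}=\frac{\cosh S_{ij}}{v_iv_j}.
\]
This includes $i=j$. These pairs lie in a fixed compact subset of $\{|a|<c\}$. Fix a smooth compactly supported $g$ that equals $\operatorname{artanh}(a/c)$ near that set. On an estimated block $I_k\times I_l$, average the first $m_{kl}$ slots of the relevant tile to get $(\bar a_{ij},\bar c_{ij})$, and put $\hat S_{ij}=g(\bar a_{ij},\bar c_{ij})$. Let $\hat M$ have entries $\sigma_i\sigma_j\hat S_{ij}$ on these blocks, halved when $k=l$, and zeros elsewhere. Output $\hat\Sigma=\hat M+\hat M^\top$. Define $M$ in the same way from $S$.

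\paragraph{Bounding the stochastic error.}
Let $G_l$ have entries $\sqrt{m_{kl}}(\hat S_{ij}-S_{ij})$ on the estimated blocks $I_k\times I_l$ with $k\le l$, and zeros in the other rows. Taylor's theorem gives
\[
\hat S_{ij}-S_{ij}=v_iv_j\big[(\bar a_{ij}-a_{ij})\cosh S_{ij}-(\bar c_{ij}-c_{ij})\sinh S_{ij}\big]+q_{ij},
\]
where $|q_{ij}|\le C(\bar a_{ij}-a_{ij})^2+C(\bar c_{ij}-c_{ij})^2$. Write $G_l=G_l'+G_l''$ for the linear part and the remainder.

Let $W$ be a single centered report, multiplied entrywise by its coefficient in the linear part. We claim that $x^\top Wy$ has sub-exponential norm at most $C|x||y|$. For $h=1$ this is immediate. For $h\ge2$, absorb the factors $v_i$ into $x$ and $y$. The entrywise powers of $S$ satisfy $\|S^{\circ k}\|_\op\le2^k$. So the matrices $(\sinh S_{ij})$ and $(\cosh S_{ij}-1)$ have operator norm at most $e^2$. If $Q$ is the restriction of either one to the tile, then
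\[
|x^\top(Q\circ\xi\eta^\top)y|=|(x\circ\xi)^\top Q(y\circ\eta)|\le C|x||y|.
\]
The only remaining term is $\langle x,\xi\rangle\langle y,\eta\rangle$ for a sine report. The variable $\sum_ix_i\sin Z_i$ is centered and is a $\sqrt2|x|$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the conditional Hoeffding inequality show that $\langle x,\xi\rangle$ has sub-Gaussian norm at most $C|x|$. The same holds for $\langle y,\eta\rangle$, and the claim follows.

For unit $x,y$, the variable $x^\top G_l'y$ is a sum of independent terms $\tilde x^\top W\tilde y$. For slot $t$ of the tile $F\times F'$, the vector $\tilde y$ is the restriction of $y$ to $F'$. The vector $\tilde x$ has entries $x_i/\sqrt{m_{kl}}$ for $i\in F\cap I_k$ with $t\le m_{kl}$, and zeros elsewhere. Summing over slots and tiles gives $\sum|\tilde x|^2|\tilde y|^2\le1$, and each $|\tilde x||\tilde y|$ is at most $2^{-l/2}$. Bernstein's inequality now gives \eqref{eq:bern} for $G_l'$.

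By Hoeffding's inequality, $\|q_{ij}\|_{L_p}\le Cp/m_{kl}$. The matrix $G''_l$ has at most $2^l$ columns and $2^{\min(l,k_*)+1}$ nonzero rows, and $m_{kl}\ge2^{\max(l,k_*)}$. For $p\ge2$, Minkowski's inequality yields
\[
\Big\|\sum_l2^{-l}\|G_l''\|_F^2\Big\|_{L_{p/2}}\le Cp^2\sum_l2^{-|l-k_*|}\le Cp^2 .
\]
Together with Lemma~\ref{lem:dyadic}(2), this shows that $\zeta=\max_l2^{-l/2}\|G_l\|_\op$ has $\|\zeta\|_{L_p}\le Cp$.

Take $w_{il}=\sigma_i^2s_l^2/m_{kl}$ for $i\in I_k$ and $l\in\mathcal L_k$, and $w_{il}=0$ otherwise. The columns $I_l$ of $\hat M-M$ are $\diag(\sqrt{w_{il}})G_l$, after multiplying rows and columns of $G_l$ by factors in $[0,1]$. Lemma~\ref{lem:dyadic}(1), \eqref{eq:var} and $\sigma_it_k\le R_k$ give
\[
\|\hat M-M\|\le\sqrt2\,\zeta\|\tilde r\|.
\]

\paragraph{Bounding the omitted entries.}
Write $s(j)=s_l$ for $j\in I_l$. If the numbers $u_i$ are powers of two, then
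\[
S_{ij}\frac{s(j)}{u_i}\mathbf 1\{s(j)\le u_i\}=\sum_{m\ge0}2^{-m}S_{ij}\mathbf 1\{s(j)=2^{-m}u_i\}.
\]
For each $m$, the matrix $(S_{ij}\mathbf 1\{s(j)=2^{-m}u_i\})$ is a direct sum of submatrices of $S$. Hence the matrix on the left has operator norm at most $4$. For any sets of rows $F$ and columns $F'$, it follows that
\begin{equation}\label{eq:trunc}
\big\|\big(\Sigma_{ij}\mathbf 1\{i\in F,\ j\in F',\ s(j)\le u_i\}\big)\big\|\le4\big\|(\sigma_iu_i\mathbf 1\{i\in F\})_i\big\|.
\end{equation}
The omitted blocks $I_k\times I_l$ with $k\le l$ are of three kinds.
\begin{itemize}
\item $k$ is active and $s_l\le t_k$. These conditions already force $l>k$. Apply \eqref{eq:trunc}, with $u_i$ the largest power of two not exceeding $t_k$.
\item $k$ is inactive, $l$ is active and $l>k$. For such $k,l$, the condition $l>k$ is equivalent to $s_l\le s_k$. Indeed, the latter gives $R_l<s_l^2\le s_k^2\le R_k$, and $R$ is nonincreasing. Apply \eqref{eq:trunc} with $u_i=s_k$.
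\item Both are inactive. With their transposes, these blocks form a principal submatrix of $\Sigma$. It lies between $0$ and $2\diag(\tilde r)$, because $\sigma_i^2\le\tilde r_i$ on inactive blocks.
\end{itemize}
In the first two cases $\sigma_iu_i\le\tilde r_i$. Adding the transposes gives $\|\Sigma-M-M^\top\|\le18\|\tilde r\|$. By \eqref{eq:rtilde}, $\|\hat\Sigma-\Sigma\|\le C(1+\zeta)\Psi(\Sigma_0)$. \qedwhite

\subsection{Proof of Corollaries~\ref{cor:adaptive} and~\ref{cor:rates}}
\paragraph{Isotropic reference.}
For the upper bound, take $\rho_i=\min\{1,\beta/d\}$. For any feasible $\rho$, at least $d/4$ of the indices $i\le\lceil d/2\rceil$ have $\rho_i\le4\beta/d$. Taking $K=d$ for these indices gives the lower bound, since a diagonal projection of rank at least $d/4$ has norm at least $\|I\|/4$.

\paragraph{Schatten norms.}
We always have $\sigma_i\delta_i(\rho_i)\le(x_i+y_i/\sqrt{\beta\rho_i})/\sqrt N$. Conversely, let $\rho_i'=\max\{\rho_i,\min\{1,\beta/d\}\}$, so that $\rho'/2$ is feasible. By the condition on $N$, the second term of the minimum in \eqref{eq:delta} is at most $2\sigma_d$ at $\rho_i'$ and $K=d$. Thus
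\[
\sigma_i\delta_i(\rho_i)\ge\sigma_i\delta_i(\rho'_i)\ge\frac{x_i+y_i/\sqrt{\beta\rho_i'}}{2\sqrt N}.
\]
It remains to see that $\min_\rho\|(y_i/\sqrt{\rho_i})\|_q\asymp\|y\|_q+\|y\|_{q'}/\sqrt\beta$. The lower bound follows from $\rho_i\le1$ and H\"older's inequality. For the upper bound, take $\rho_i=\min\{1,\beta y_i^{q'}/\|y\|_{q'}^{q'}\}$.

For $1\le s\le2$ and $p\ge s$, we have $\|(\sigma_i\|\sigma_{i:d}\|_s)_i\|_p\asymp\|\sigma\|_p\|\sigma\|_s$. To see this, let $k$ be the last index with $\|\sigma_{k:d}\|_s^s\ge\frac12\|\sigma\|_s^s$. The first $k$ terms carry at least half of $\sum\sigma_i^s$, so by monotonicity $\|\sigma_{1:k}\|_p\ge\frac12\|\sigma\|_p$. For $q\ge2$ this identifies three of the four terms in the product formula. The fourth is absorbed, since log-convexity of $\ell_p$ norms in $1/p$ gives $\|\sigma\|_2\|\sigma\|_{q'}\le\|\sigma\|_1\|\sigma\|_q$.

\paragraph{Polynomial decay.}
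We have $\delta_i(\rho)\le\delta_1(1)/\sqrt\rho$. Taking $\rho_i=\sigma_i^2/\Tr\,\Sigma_0$ shows that in operator norm
\[
\sigma_1\delta_1(1)\le\Psi(\Sigma_0)\le\sqrt{\Tr\,\Sigma_0}\,\delta_1(1).
\]
For $\alpha>1$ the trace is bounded. Hence $\Psi$ has the order of
\[
N^{-1/2}+\max_{K\le d}\min\Big\{K^{-\alpha/2},\ (N\beta)^{-1/2}\sum_{j\le K}j^{-\alpha/2}\Big\}.
\]
The two terms in the minimum balance at $K\asymp\sqrt{N\beta}$ if $\alpha<2$, and at $K\asymp\sqrt{N\beta}/\log(2N\beta)$ if $\alpha=2$. This proves Corollary~\ref{cor:rates}.

\paragraph{Adaptation.}
Half of the clients run the scheme of Theorem~\ref{thm:upper} for the reference $I$ and the operator norm, producing $\Sigma_1$. Apply the isotropic rate and Markov's inequality with $p=\log(2+Nd)$. Under the hypothesis, $\frac12\Sigma\preceq\Sigma_1\preceq2\Sigma$ with probability at least $1-1/(Nd)$.

If $\Sigma_1\succ0$, the other clients run the scheme for the reference $\Sigma_1$ and the given norm; otherwise the estimate is zero. Output a nearest point, in that norm, of $\{0\preceq M\preceq I\}$. This at most doubles the error. On the good event the conditional risk is at most $C\Psi(\Sigma_1)\le2C\Psi(\Sigma)$. The bad event contributes at most $\|I\|/(Nd)\le\|E_{11}\|/N$. This is at most $\Psi(\Sigma)$, because the hypothesis forces $N\ge1$ and $\|\Sigma\|_\op\ge N^{-1/2}$, while $\Psi(\Sigma)\ge\|E_{11}\|\|\Sigma\|_\op/\sqrt N$. \qedwhite

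\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
We omit the argument $b$ and prove, for every $B$,
\begin{gather}
c\sum_{k\le b}s_k^2\le\mathsf T_B\le2\sum_ks_k^2,\label{eq:T0}\\
\mathsf T_B\le C(\mathsf Q_B+bs_1^2),\qquad\mathsf Q_B\le C(\mathsf T_B+bs_1^2).\label{eq:T1}
\end{gather}
These give the projection case directly. For the general case, the orthogonal splitting of $B$ gives $\mathsf T_{B_{>b}}\le\mathsf T_B\le2\sum_{k\le b}s_k^2+\mathsf T_{B_{>b}}$. Now apply \eqref{eq:T1} to $B_{>b}$, and use $bs_{b+1}^2\le\sum_{k\le b}s_k^2$.

Let $A_k$ be the right singular vectors of $B$, and put $S_k=\langle A_k,XX^\top-I\rangle$. The quantity maximized in $\mathsf T_B$ is $\sum_ks_k^2\,\E(\E[S_k|Y])^2$. We have $\E S_k^2=2$ and $\E S_k^4\le C$, so $\E|S_k|\ge c$. Sending the signs of $S_1,\dots,S_b$ gives $\E(\E[S_k|Y])^2\ge(\E|S_k|)^2$ for $k\le b$. This proves \eqref{eq:T0}.

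For \eqref{eq:T1} we use the convex function $\Gamma(M)=\Tr M-d-\log\det M$. Gaussians maximize entropy, so $\Gamma(M)\le2D(\mu\|\gamma)$ if $M$ is the covariance or the second moment matrix of $\mu$. Also, $x-1-\log x$ is at least $(x-1)^2/4$ on $(0,2]$ and at least $x/7$ on $(2,\infty)$.

\paragraph{From a channel to a sub-Gaussian vector.}
Given $Y=y$, the law of $X$ has density at most $e^\Lambda$ with respect to $\gamma$, where $\Lambda=-\log\PP(Y=y)$. We have $\E e^\Lambda\le2^b$. Let $M=\E[XX^\top|Y]$, and let $P$ project onto its eigenspaces with eigenvalue above $2$. Then $\Tr(PM)\le14\Lambda$ and $\operatorname{rank}P\le7\Lambda$.

Let $\xi=PX+G$ with an independent $G\sim\gamma$. Put $a=\E[X|Y,\xi]$ and $K=\E[(X-a)(X-a)^\top|Y]$, so that
\[
M-I=\E[aa^\top|Y]+(K-I).
\]
Comparing $a$ with the estimator $P\xi$ gives $K\preceq(I-P)M(I-P)+P\preceq2I$. Given $Y=y$, the mean divergence from $\gamma$ of the law of $X$ given $(Y,\xi)$ is at most
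\[
\Lambda+I(X;\xi\,|\,Y=y)\le\Lambda+\tfrac12\Tr(PM)\le8\Lambda .
\]
By convexity, $\Gamma(K)\le16\Lambda$. Thus $\E\|K-I\|_F^2\le Cb$, and it suffices to show that $\E|B(aa^\top)|^2\le C\mathsf Q_B$.

We first bound the tail of $|a|$. Given $(X,Y)$, the density of $\xi$ with respect to $\gamma$ is at most $e^{|P\xi|^2/2}$. Summing over the outputs of the channel gives
\[
\E\exp\big(\langle a,X\rangle-|a|^2/2-|P\xi|^2/2\big)\le2^b .
\]
Jensen's inequality given $(Y,\xi)$ turns this into $\E e^{(|a|^2-|P\xi|^2)/2}\le2^b$. Moreover, $\E[e^{|P\xi|^2/8}|Y]\le e^\Lambda2^{\operatorname{rank}P/2}\le e^{4\Lambda}$, so $\E e^{|P\xi|^2/32}\le2^b$. Together these give $\PP(|a|^2>C_1bt)\le e^{-t}$ for all $t\ge1$.

Let $F_0=\{|a|^2\le C_1b\}$ and $\pi_0=1$. For $k\ge1$, let $F_k=\{4^{k-1}<|a|^2/(C_1b)\le4^k\}$ and $\pi_k=e^{-4^{k-1}}\ge\PP(F_k)$. With probability $\PP(F_k)/\pi_k$, draw $V_k$ from the law of $\pm2^{-k}a$ given $F_k$, with an independent fair sign. Otherwise put $V_k=0$. For unit $u$, Jensen's inequality gives $\E e^{\langle u,a\rangle^2/4}\le\sqrt2$. H\"older's inequality then gives
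\[
\E e^{\langle u,V_k\rangle^2/4}\le1+\sqrt2\,\pi_k^{-4^{-k}}\le C .
\]
Since $V_k$ is symmetric and $|V_k|^2\le C_1b$, we have $cV_k\in\mathcal V_b$ for a universal $c$. Therefore
\[
\E|B(aa^\top)|^2=\sum_k16^k\pi_k\,\E|B(V_kV_k^\top)|^2\le C\mathsf Q_B .
\]

\paragraph{From a sub-Gaussian vector to a channel.}
Let $V\in\mathcal V_b$ and $f(v)=|B(vv^\top)|^2$. We may assume $\E f(V)\ge36s_1^2>0$. Draw $m=2^{b-1}$ independent copies $v_1,\dots,v_m$ of $V$. Since $f(V)\le b^2s_1^2$ and $b^2/m\le9/4$, Chebyshev's inequality gives $\frac1m\sum_jf(v_j)\ge\frac12\E f(V)$ with probability at least $3/4$.

On $[-\sqrt b,\sqrt b]$, the function $e^{z^2/8}$ has Lipschitz constant $\sqrt b\,e^{b/8}/4$. Symmetrization and contraction \citep[Theorem 4.12]{LT} give
\[
\E\sup_{|u|\le1}\frac1m\sum_je^{\langle u,v_j\rangle^2/8}\le2+\frac{b\,e^{b/8}}{\sqrt m}\le C .
\]
Fix a realization for which the bound on $f$ holds and this supremum is at most $2C$. Index the $2^b$ vectors $\pm v_j$ by $y$. Their uniform distribution is centered and sub-Gaussian. By Theorem~\ref{thm:vh}, there is a universal $c_0>0$ such that $2^{-b}\sum_y\psi(2c_0v_y)\le\E\psi(X)$ for all convex $\psi$.

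For $h_y\in\R^d$ and $\alpha_y\in\R$, consider
\[
\mathcal F(h,\alpha)=\E\log\sum_ye^{\langle h_y,X\rangle+\alpha_y}-2^{-b}\sum_y\big(\langle h_y,c_0v_y\rangle+\alpha_y\big).
\]
It is unchanged when a common pair is added to all the $(h_y,\alpha_y)$, so we may assume $\sum_yh_y=0$ and $\sum_y\alpha_y=0$. Then $\psi(x)=\max_y(\langle h_y,x\rangle+\alpha_y)$ is nonnegative, and the convex comparison gives $\mathcal F\ge\frac12\E\psi(X)$. The right side is continuous and positively homogeneous in $(h,\alpha)$, and vanishes only at zero. Thus $\mathcal F$ has a minimizer.

At a minimizer, the first-order conditions say that the channel $W(y|x)\propto e^{\langle h_y,x\rangle+\alpha_y}$ satisfies
\[
\PP(Y=y)=2^{-b},\qquad\E[X|Y=y]=c_0v_y .
\]
Each $W(y|\cdot)$ is log-concave. By the Brascamp--Lieb inequality \citep{BL}, a law with a log-concave density with respect to $\gamma$ has covariance at most $I$. So the conditional covariance $K_y$ satisfies $K_y\preceq I$. Also $\Gamma(K_y)\le2b$, and hence $\|K_y-I\|_F^2\le8b$. Finally,
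\[
c_0^2v_yv_y^\top=\E[XX^\top-I|Y=y]-(K_y-I).
\]
Applying $B$, squaring and averaging gives $\frac12c_0^4\,\E f(V)\le2\mathsf T_B+16bs_1^2$. This completes the proof of \eqref{eq:T1}. \qedwhite

\subsection{Proof of Corollary~\ref{cor:examples}}
\paragraph{Block-diagonal covariance.}
Let $B$ project onto the block-diagonal matrices. Then $|B(VV^\top)|^2=\sum_k|V^{(k)}|^4\le b^2$, where $V^{(k)}$ is the $k$th block of $V$. A net argument gives $\PP(|V^{(k)}|^2>u)\le5^re^{-u/8}$. For $t=C(r+\log(ed/b))$, it follows that
\[
\E\sum_k|V^{(k)}|^4\le tb+\sum_k\E|V^{(k)}|^4\mathbf 1\{|V^{(k)}|^2>t\}\le tb+Cb .
\]

For the lower bound we give two vectors. First, put independent signs on $\min\{b,r\}$ coordinates in each of $\lfloor b/\min\{b,r\}\rfloor$ blocks. This gives $\mathsf Q_B\gtrsim b\min\{b,r\}$. Second, let $w=\lfloor d/b\rfloor$ and $s^2=\min\{b,\log(1+w)\}$. Take $\min\{b,\lfloor b/s^2\rfloor\}$ disjoint groups of $w$ coordinates. Independently in each group, put $\pm s$ on one uniformly chosen coordinate. The moment generating function of a group is at most $1+(\cosh(s|u|)-1)/w$. Since $s^{2k}/k!\le w$ for $k\ge1$, comparing power series bounds this by $e^{|u|^2/2}$. This gives $\mathsf Q_B\gtrsim b\min\{b,\log(ed/b)\}$.

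\paragraph{Several samples.}
Let $B$ project onto $\{A\otimes I_m\}$, so that the Fisher trace is $m\mathsf T_B/4$. Viewing a vector in $\mathcal V_b$ as a $d\times m$ matrix $V$, we have $m\mathsf Q_B=\sup\E\|VV^\top\|_F^2$. A net argument gives $\E\|V\|_\op^2\le C(d+m)$, so $m\mathsf Q_B\le Cb\min\{b,d+m\}$. For $b\le md$, put $k=\min\{b,d\}$ and fill a $k\times\lfloor b/k\rfloor$ submatrix with independent signs. This gives $m\mathsf Q_B\ge bk/2$. For $b>md$, use the monotonicity of $\mathsf Q_B$ in $b$. Theorem~\ref{thm:structure} now gives both claims. \qedwhite

\section{Proof of Lemmas}
\subsection{Proof of Lemma~\ref{lem:vt}}
We may assume that the risk is finite. Let $T=\sum_a(\theta_a-\E[\theta_a|Y])T_a$. Then $\|T\|_*\le2L$ and $\E[T|Y]=0$. Hence
\[
2L\,\E\|\hat\Sigma-\Sigma\|\ge\E\langle\Sigma-\hat\Sigma,T\rangle=\sum_a\langle M_a,T_a\rangle\,\E\big(\theta_a-\E[\theta_a|Y]\big)^2,
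\]
and \eqref{eq:vt} finishes the proof. \qedwhite

\subsection{Proof of Lemma~\ref{lem:fisher}}
Given the board, each message depends on the data of only one client. By induction on the rounds, the samples are conditionally independent given $Y$. For centered square-integrable $\phi$ and $t\ne t'$, it follows that
\[
\E\big[\E[\phi(X_t)|Y]\,\E[\phi(X_{t'})|Y]\big]=\E[\phi(X_t)\phi(X_{t'})]=0 .
\]
So $J_{ij}$ is a sum of one term for each client. Under privacy, the channel $X_t\to Y$ is $\varepsilon$-private. Under the bit constraint, condition also on the public randomness and on the other clients' samples and randomness. This can only increase the term of client $t$, and it leaves at most $2^b$ possible transcripts. It therefore suffices to treat one channel applied to $U\sim\mathcal N(0,\Omega)$, where $\frac23I\preceq\Omega\preceq2I$. Put $D=\E[UU^\top-\Omega|Y]$.

For symmetric $A$ with $\|A\|_F=1$, the variable $\phi=\langle A,UU^\top-\Omega\rangle$ has the form $\sum_k\mu_k(g_k^2-1)$, with independent standard Gaussians $g_k$ and $\sum_k\mu_k^2\le4$. Thus $\E\phi^2\le8$ and $\log\E e^{\phi/8}\le1/8$.

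Under privacy with $\varepsilon<1$, the density of $U$ given $Y$, relative to its unconditional law, is within $2\varepsilon$ of one. The Cauchy--Schwarz inequality gives $\|D\|_F^2\le32\varepsilon^2$, which proves all three bounds.

In the other cases $\nu=1$, and that density is at most $e^\Lambda$ for some $\Lambda=\Lambda(Y)\ge0$ with $\E e^\Lambda\le e^\beta$. One can take $\Lambda=-\log\PP(Y=y)$ or $\Lambda=\varepsilon$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[\psi(U)|Y]\le\Lambda+\log\E e^{\psi(U)} .
\end{equation}
Taking $\psi=\phi/8$ yields $\|D\|_F\le8\Lambda+1$, so $\E\|D\|_F^2\le C\beta^2$. The entry bound is $\E D_{ij}^2\le\mathsf{Var}(U_iU_j)\le8$.

For the row bound, write $U=U_iw+U'$, where $w$ is the $i$th column of $\Omega$ divided by $\Omega_{ii}$. Then $|w|\le3$, and $U'$ is a centered Gaussian vector, independent of $U_i$, with covariance at most $2I$. Row $i$ of $UU^\top-\Omega$ equals $(U_i^2-\Omega_{ii})w+U_iU'$. The first term has bounded second moment. Given $U_i$, the channel $U'\to Y$ obeys the same constraint. Applying \eqref{eq:jensen} to linear functions of $U'$ gives $|\E[U'|Y,U_i]|^2\le4\Lambda'$, where $\E[\Lambda'|U_i]\le\beta$. Hence
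\[
\E\big|\E[U_iU'|Y]\big|^2\le\E\Big[U_i^2\,\big|\E[U'|Y,U_i]\big|^2\Big]\le8\beta .
\]
\qedwhite

\subsection{Proof of Lemma~\ref{lem:dyadic}}
Summing over the column blocks gives
\[
MM^\top=\sum_l\diag(\sqrt{w_{il}})\,G_lG_l^\top\diag(\sqrt{w_{il}})\preceq\zeta^2\diag\Big(\sum_l2^lw_{il}\Big).
\]
This bounds every singular value of $M$ and proves the first claim.

For the second, take $1/4$-nets of the two unit spheres. They have at most $9^{5\cdot2^l}\le e^{11\cdot2^l}$ pairs of points, and $\|G_l\|_\op$ is at most twice the maximum of $|x^\top G_ly|$ over these pairs. Apply \eqref{eq:bern} with $u=(11+s)2^l$ and $s\ge1$. This gives $\|G_l\|_\op\le Cs2^{l/2}$ except with probability $2e^{-s2^l}$. Summing over $l$ yields $\PP(\zeta>Cs)\le4e^{-s}$, and the moment bound follows. \qedwhite

\end{document}
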